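\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\intr}{int}

\begin{document}
\title{Slow-Fast Compatibility and the Euler Characteristic: Existence of Robust Joint Safety Filters for Fully Actuated Fast Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent control barrier function (CBF) design for singularly perturbed systems assumes that one input can always meet both a slow and a fast barrier inequality. This can fail even when the constraints are compatible, meaning that some safe steady state of the fast subsystem moves the slow state away from its boundary. We ask whether compatibility alone decides the existence of a safety filter. We consider fully actuated fast dynamics and a smooth, compact, connected fast safe set $M$ that is independent of the slow state. Filters are memoryless, have no rate limit, and must tolerate small disturbances and small errors in the state and parameter estimates. We show that compatibility is sufficient for every plant if and only if the Euler characteristic $\chi(M)$ is zero, and necessary for every plant if and only if it is nonzero. When $\chi(M)\ne0$, a filter exists exactly when the inward normal of $M$ extends without zeros over the steady states that are not slow-safe. When $\chi(M)=0$ and $M$ is simply connected, a filter exists exactly when, at each slow boundary point and parameter value, some periodic fast motion is slow-safe on average. If a filter exists, a smooth one enforces the fast constraint exactly and the slow constraint up to $O(\varepsilon)$. Otherwise, the worst-case violation of every filter stays bounded away from zero. Adding one angular state to the filter makes compatibility sufficient for every $M$. Two examples are analyzed: a fourth-order system with keep-out disks and a vehicle with a minimum speed.
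\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{afety} filters based on CBFs modify a nominal input, usually through a quadratic program (QP), so that a prescribed set remains invariant~\cite{ames}. Their limitations are often topological. Filtering can create undesired equilibria~\cite{reis}, which has motivated circulation constraints~\cite{goncalves}, and obstacles force saddle points on navigation functions~\cite{kr}. Kvalheim and Koditschek~\cite{kk} and de Sa and Ames~\cite{desa} use the Poincar\'e--Hopf theorem to obtain necessary conditions for continuous safe control of sets with nonzero Euler characteristic.

For singularly perturbed systems, Di Gregorio, Carnevale, and Notarstefano~\cite{dg1,dg2} lift a reduced-order certificate for a slow constraint to the full system. Krishnamurthy and Khorrami~\cite{source} treat uncertain parameters and constraints on both time scales. Their joint safety theorem assumes that, at every safe state, one input satisfies the reduced-order slow CBF inequality, the fast CBF inequality, and a compatibility condition, which places the fast equilibrium for that input in the fast safe set.

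These requirements are of different kinds. Compatibility concerns steady states, whereas joint feasibility of the two inequalities is demanded at every fast state. Joint feasibility is restrictive when the fast state must avoid a keep-out region, since the fast barrier then pushes in every direction somewhere. In fact, it fails in the first example of~\cite{source} (Section~\ref{sec:ex}). Yet a conflict lasting only for a fast transient should cost the slow constraint only $O(\varepsilon)$. This suggests the question studied here: \emph{if joint feasibility is dropped, is compatibility necessary or sufficient for the existence of a joint safety filter?}

We answer it for robust memoryless filters and fully actuated fast dynamics, with a smooth, compact, connected fast safe set $M$. For each such $M$, exactly one of the two implications holds for all plants (Theorem~\ref{thm:euler}):
\begin{center}
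\begin{tabular}{c|cc}
 & necessary & sufficient\\ \hline
$\chi(M)\ne0$ & yes & no\\
$\chi(M)=0$ & no & yes
\end{tabular}
\end{center}
We also obtain exact criteria. For $\chi(M)\neq0$, the criterion is an extension problem involving only steady states (Theorem~\ref{thm:ext}). For simply connected $M$ with $\chi(M)=0$, it is the existence of suitable periodic fast motions (Theorem~\ref{thm:cycle}).

The necessity arguments are of the type used in~\cite{kk,desa}, applied to the boundary layer. The main contribution is the converse. If compatibility holds and the equilibria of the filtered boundary layer can be placed in slow-safe positions, then all its other recurrent motions can be made harmless, simultaneously for all slow boundary states and parameters. It is known from averaging theory that fast oscillations can outperform steady states~\cite{leiz} and can be used to maintain constraints~\cite{gaits}. That theory chooses a control for each initial condition. Here, one robust feedback must serve all initial conditions, and this is why the topology of $M$ enters.

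Several tools are borrowed. The corrected barrier $h_x+\varepsilon W$ is a perturbed test function in the sense of Evans~\cite{evans} and is related to the composite CBFs of~\cite{dg1,dg2}. Theorem~\ref{thm:corr} is a barrier analogue of the equivalence between robust stabilization and smooth control Lyapunov functions~\cite{ls}. Theorem~\ref{thm:cycle} uses Wilson's plug~\cite{wilson}; plugs with parameters appear in~\cite{ppp}.

Our hypotheses differ from those of~\cite{source}. We need neither joint feasibility nor stability of the fast subsystem. However, we assume full actuation, a fast constraint independent of the slow state, and a sufficiently accurate parameter estimate, and we do not impose an input rate limit.

\noindent\textbf{Paper Outline:} Section~\ref{sec:pre} states the problem. Section~\ref{sec:corr} reduces it to the existence of a corrected barrier. Section~\ref{sec:joint} proves the extension criterion and the Euler characteristic dichotomy, and Section~\ref{sec:cycle} treats periodic fast motion. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

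\section{System Structure and Preliminaries}\label{sec:pre}
\noindent\textbf{System model:} Consider
\begin{align}
\dot x&=F(x,z,\theta,u):=f(x,z,\theta)+g(x,z,\theta)u,\nonumber\\
\varepsilon\dot z&=G(x,z,\theta,u):=r(x,z,\theta)+s(x,z,\theta)u,\label{eq:sys}
\end{align}
with slow state $x\in\R^{n_x}$, fast state $z\in\R^n$, input $u\in\mathcal U$, and unknown constant parameter $\theta\in\Theta$. The safe sets are $\mathcal C_x=\{x:h_x(x)\ge0\}$ and $M=\{z:h_z(z)\ge0\}$. As in~\cite{source}, confinement of $x$ to an operating domain $\mathcal X$ is left to the nominal controller, and solutions are considered while $x\in\mathcal X$.

\begin{assumption}[Regularity and fast CBF]\label{as:reg}
The functions $f,g,r,s$ are $C^1$, and $h_x,h_z$ are smooth with zero as a regular value. The sets $\mathcal X,\Theta,\mathcal U$ are nonempty and compact, and $\mathcal U$ is convex. The set $\Sigma=\{h_x=0\}$ is nonempty and lies in $\intr\mathcal X$. The set $M$ is nonempty, compact, and connected. At each $(x,z,\theta)\in\mathcal X\times\partial M\times\Theta$, some $u\in\mathcal U$ gives $\nabla h_z^\top G>0$.
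\end{assumption}

\begin{assumption}[Fully actuated fast subsystem]\label{as:act}
At each point of $\mathcal X\times M\times\Theta$, the velocity set $V=\{G(x,z,\theta,u):u\in\mathcal U\}$ contains $0$ in its interior.
\end{assumption}

\noindent\textbf{Filters and their violation:} A \emph{filter} is any map $k:\R^{n_x}\times\R^n\times\Theta\to\mathcal U$, continuous or not. It is evaluated at the measured state and the parameter estimate $\hat\theta(t)$. For $y=(x,z,\theta)$ and $\eta>0$, put
\[
K_\eta(y)=\overline{\mathrm{co}}\{k(y'):\|y'-y\|\le\eta\}.
\]
An \emph{$\eta$-solution} is an absolutely continuous curve $(x,z)$ in $\mathcal X\times\R^n$, starting in $\mathcal C_x\times M$, such that almost everywhere
\[
u\in K_\eta(x,z,\theta),\quad\|\dot x-F\|\le\eta,\quad\|\varepsilon\dot z-G\|\le\eta
\]
for some $\theta\in\Theta$ and some measurable $u$. This covers disturbances, measurement and estimation errors, and chattering. No bound on the rate of change of $\hat\theta$ is imposed. Let $\delta(k,\eta,\varepsilon)$ be the supremum of $\max\{0,-h_x,-h_z\}$ over all $\eta$-solutions and all times. The joint safety problem is \emph{solvable} if there are $\eta>0$ and filters $k_\varepsilon$ with $\delta(k_\varepsilon,\eta,\varepsilon)\to0$ as $\varepsilon\to0$.

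\noindent\textbf{Compatibility:} Let $B=\Sigma\times\Theta$, with points $b=(x,\theta)$. We write $G(b,z,u)$, $V(b,z)$, and so on. Define
\begin{align*}
\ell(b,z,u)&=\nabla h_x(x)^\top F(b,z,u),\\
L(b,z,v)&=\max\{\ell(b,z,u):u\in\mathcal U,\ G(b,z,u)=v\}.
\end{align*}
The function $L$ is concave in $v\in V(b,z)$. The set of $(b,z,v)$ with $v\in\intr V(b,z)$ is open, and $L$ is continuous on it. Upper semicontinuity follows from compactness of $\mathcal U$. For lower semicontinuity, note that at nearby points $V(b',z')$ contains a ball of fixed radius about $v'$. A maximizing input can therefore be corrected to produce $v'$ by mixing in another input with vanishing weight.

Under Assumption~\ref{as:act}, $L_0(b,z)=L(b,z,0)$ is continuous on $B\times M$. The \emph{slow-safe set} and the \emph{conflict set} are
\[
P=\{L_0>0\},\qquad \mathcal D=\{L_0\le0\}.
\]
The constraints are \emph{compatible} if $P_b=\{z:(b,z)\in P\}$ is nonempty for every $b\in B$. If the fast subsystem has a unique equilibrium $\phi(x,u,\theta)$ for each input, this says that for every $(x,\theta)\in B$, some $u\in\mathcal U$ satisfies
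\[
\nabla h_x^\top F(x,\phi(x,u,\theta),\theta,u)>0,\quad h_z(\phi(x,u,\theta))\ge0 .
\]
These are the first and third requirements of~\cite[Assumption~6]{source}, on $\Sigma$ and with zero estimation error.

\noindent\textbf{Topological tools:} A vector field $Y$ on $M$ is \emph{inward} if $\nabla h_z^\top Y>0$ on $\partial M$. An \emph{inward family} is a continuous map $(b,z)\mapsto Y_b(z)$ on $B\times M$ such that each $Y_b$ is $C^1$ and inward. Its flow $\varphi_b^\tau$, $\tau\geq0$, is jointly continuous, and ``orbit'' means forward orbit. After time $1$, all orbits lie in the compact set
\[
M_1=\{\varphi_b^1(z):(b,z)\in B\times M\}\subset\intr M .
\]
A \emph{cell} is the image of a closed ball under a diffeomorphism of $\R^n$. We use the following standard facts~\cite{hirsch,milnor}.
\begin{itemize}
\item[(T1)] An inward field has Brouwer degree $(-1)^n\chi(M)$ on $\intr M$. A smooth inward field without zeros exists if and only if $\chi(M)=0$.
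\item[(T2)] Let $n\ge2$ and let $\Omega\subset\R^n$ be open. Removing finitely many disjoint cells from $\Omega$ disconnects none of its components. If every component meets an open set $O$, an isotopy compactly supported in $\Omega$ carries all these cells into $O$.
\item[(T3)] In a manifold of dimension at least four, a $C^1$ map of a finite disjoint union of circles can be $C^1$-approximated by smooth embeddings. Homotopic embeddings are related by a compactly supported diffeomorphism.
\end{itemize}

\section{Robust Safety and Corrected Barriers}\label{sec:corr}
A smooth function $W(x,z,\theta)$ is a \emph{corrector} if for each $(b,z)\in B\times M$ there is $u\in\mathcal U$ such that
\begin{equation}\label{eq:corr}
\ell+\nabla_zW^\top G>0,\quad\text{and}\quad \nabla h_z^\top G>0\ \text{ if }z\in\partial M .
\end{equation}
The inequalities are strict and affine in $u$, so a partition of unity yields a smooth feedback satisfying them. We first record a standard averaging construction.

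\begin{lemma}[Averaging along orbits]\label{lem:avg}
Let $Y$ be an inward family and $q$ a continuous function on $B\times M$. Suppose that each $(b,z)$ has a time $T>0$ with $\int_0^Tq(b,\varphi_b^\tau z)\,d\tau>0$. Then some smooth $W$ satisfies $q+\nabla_zW^\top Y>0$ on $B\times M$.
\end{lemma}
\begin{proof}
Fix $b$. By compactness, $T$ can be chosen from a finite set, with the integral bounded below by a positive constant. Concatenating such orbit segments shows that one large $T$ works for all $z$. This remains true for a smooth $\tilde q\le q(b,\cdot)$ close to $q(b,\cdot)$. Put
\[
w(z)=\int_0^T(1-\tau/T)\,\tilde q(\varphi_b^\tau z)\,d\tau .
\]
Integration by parts gives $\tilde q+\nabla w^\top Y_b=T^{-1}\int_0^T\tilde q(\varphi_b^\tau z)\,d\tau>0$. The inequality $q+\nabla w^\top Y>0$ survives smoothing of $w$ and small changes of $b$. Combine finitely many such functions $w$ by a partition of unity in $b$, which commutes with $\nabla_z$.
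\end{proof}

Let $S=(\mathcal X\cap\mathcal C_x)\times M\times\Theta$. Given $W$, consider the constraints
\begin{align}
\nabla h_x^\top F+\nabla_zW^\top G+\kappa h_x&\ge\gamma,\nonumber\\
\nabla h_z^\top G+\kappa h_z&\ge\gamma .\label{eq:qp}
\end{align}

\begin{theorem}[Corrected barrier alternative]\label{thm:corr}
Under Assumption~\ref{as:reg}, the problem is solvable if and only if a corrector exists. More precisely:
\begin{itemize}
\item[(i)] If $W$ is a corrector, there are $\kappa,\gamma>0$, a neighborhood of $S$, and a smooth filter satisfying \eqref{eq:qp} on it. There are also $\eta,C,\varepsilon^\star>0$ such that, for any filter satisfying \eqref{eq:qp} on that neighborhood and any $\varepsilon\le\varepsilon^\star$, all $\eta$-solutions obey
\begin{align}
&h_z\ge0,\quad h_x\ge-C\varepsilon\quad(t\ge0),\nonumber\\
&h_x\ge0\quad(t\ge C\varepsilon).\label{eq:safe}
\end{align}
\item[(ii)] If no corrector exists, there is $c>0$ such that $\delta(k,\eta,\varepsilon)\ge c\eta^2$ for every filter $k$ and all $\eta,\varepsilon\in(0,1]$.
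\end{itemize}
\end{theorem}
\begin{proof}
(i) At each point of $S$, some input makes both left-hand sides of \eqref{eq:qp} positive for large $\kappa$. This follows from \eqref{eq:corr} where $h_x=0$, and from Assumption~\ref{as:reg} elsewhere. Increasing $\kappa$ preserves positivity on $S$. Compactness and a partition of unity therefore give $\kappa,\gamma,\rho>0$ and a smooth filter satisfying \eqref{eq:qp} on the closed $\rho$-neighborhood $S_\rho$ of $S$.

Let $k$ be any filter satisfying \eqref{eq:qp} on $S_\rho$. The constraints are affine in $u$ and uniformly continuous in $y$. For small $\eta$, every $u\in K_\eta(y)$ with $y\in S_{\rho/2}$ thus satisfies them with $3\gamma/4$ in place of $\gamma$. Subtract a constant from $W$ so that $-C_0\le W\le0$ on $S_\rho$. Put $H=h_x+\varepsilon W$, evaluated at the true parameter. For small $\eta$ and $\varepsilon$, an $\eta$-solution in $S_{\rho/2}$ obeys
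\[
\dot H\ge-\kappa H+\gamma/2,\qquad \varepsilon\dot h_z\ge-\kappa h_z+\gamma/2 .
\]
Hence $h_z\ge0$ and
\[
h_x\ge H\ge\frac{\gamma}{2\kappa}(1-e^{-\kappa t})-C_0\varepsilon e^{-\kappa t}.
\]
For small $\varepsilon$ these bounds confine the solution to $S_{\rho/4}$, so they hold for all times. The last expression is nonnegative for $t\ge2C_0\varepsilon/\gamma$.

(ii) Fix $k$ and $\eta$. Cover $B\times M$ by finitely many balls of radius $\eta/2$ with centers $y_j\in B\times M$. With a subordinate smooth partition of unity $\lambda_j$, put $\tilde k=\sum_j\lambda_jk(y_j)$. Then $\tilde k(y_0)\in K_\eta(y)$ whenever $y_0\in B\times M$ and $\|y-y_0\|\le\eta/2$. Let
\[
X_b(z)=G(b,z,\tilde k(b,z)),\quad q(b,z)=\ell(b,z,\tilde k(b,z)).
\]
As there is no corrector, the hypotheses of Lemma~\ref{lem:avg} fail for $X$ and $q$. This leaves two cases. In both, $b=(x_0,\theta)$, and the constants $a,C$ depend only on the plant and the constraints.

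First, suppose $\nabla h_z(z_0)^\top X_b(z_0)\le0$ at some $z_0\in\partial M$. Let $\nu$ be the unit vector along $\nabla h_z(z_0)$. For $0\le t\le a\eta\varepsilon$, take $u=\tilde k(b,z_0)$ and
\[
x=x_0+tF(b,z_0,u),\quad z=z_0+\frac t\varepsilon\Big(X_b(z_0)-\frac\eta2\nu\Big).
\]
The state moves by at most $Ca\eta$, so this is an $\eta$-solution for small $a$. At the final time, $h_z\le-\frac a2\eta^2\|\nabla h_z(z_0)\|+Ca^2\eta^2$.

Otherwise $X$ is inward, and some orbit $\zeta$ of some $X_b$ has $\int_0^Tq(b,\zeta)\,d\tau\le0$ for all $T$. Let $\nu$ be the unit vector along $\nabla h_x(x_0)$. For $0\le t\le a\eta$, take $z(t)=\zeta(t/\varepsilon)$, $u=\tilde k(b,z)$, and
\[
x(t)=x_0+\int_0^tF(b,z,u)\,dt'-\frac\eta2t\nu .
\]
Since $\|x-x_0\|\le Ca\eta$, this is an $\eta$-solution for small $a$. At the final time, $h_x\le-\frac a2\eta^2\|\nabla h_x(x_0)\|+Ca^2\eta^2$. In both cases, a small fixed $a$ gives the claim.
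\end{proof}

\begin{remark}
Projecting a nominal input onto the set of $u\in\mathcal U$ satisfying \eqref{eq:qp}, evaluated at $\hat\theta$, gives an $\varepsilon$-independent filter of the usual QP form when $\mathcal U$ is a polytope. The extra term $\nabla_zW^\top G$ lets $h_x$ decrease during a fast transient while bounding the total loss.
\end{remark}

\section{Joint Slow-Fast Safety and the Euler Characteristic}\label{sec:joint}
We now decide when a corrector exists. The relevant condition involves only $M$ and the conflict set.

\smallskip
\noindent\textbf{Extension condition (E):} There is a continuous map $\mathcal D\to\R^n\setminus\{0\}$ that equals $\nabla h_z(z)$ whenever $z\in\partial M$.
\smallskip

Condition (E) holds if and only if some inward family has all its zeros in $P$. Given (E), set the map equal to $\nabla h_z$ on all of $B\times\partial M$, extend it by Tietze's theorem, and smooth it. Conversely, interpolate linearly between the family and $\nabla h_z$ in a collar of $\partial M$ on which their inner product is positive.

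Placing the zeros in $P$ does not prevent limit cycles or more complicated invariant sets in $\mathcal D$. The next two lemmas remove them. We first find small disjoint cells that intercept all orbits, as scatterers do in a billiard with finite horizon. We then drag these cells into $P$.

\begin{lemma}[Intercepting cells]\label{lem:cells}
Let $n\ge2$ and $d>0$. Let $Y$ be an inward family without zeros on $A\times Q$, where $A\subset B$ and $Q\subset\intr M$ are compact. There are finite families $\mathcal F_1,\mathcal F_2$ of cells in $\intr M$, all mutually disjoint and of diameter at most $d$, with the following property. For $b\in A$, $z\in Q$, and $j=1,2$, the $Y_b$-orbit of $z$ meets a cell of $\mathcal F_j$ contained in the ball of radius $d$ about $z$.
\end{lemma}
\begin{proof}
We first intercept straight segments. Put
\[
w(z)=\sum_{j=1}^n2^{-j}\cos2\pi z_j,\qquad\Phi_i(z)=z_i+aw(z).
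\]
For small $a>0$, $\Phi$ is a diffeomorphism of $\R^n$ commuting with integer translations. The function $w$ is nonconstant on every line, because its first nonconstant term has larger oscillation than all later terms together. It is also bounded. Thus each $\Phi_i$ is nonconstant and analytic on every line, and no segment lies in $\bigcup_i\Phi_i^{-1}(\mathbb Z)$.

The space of unit segments modulo integer translations is compact. Hence there is a compact $K\subset(0,1)^n$ such that every unit segment meets $\Phi^{-1}(K+\mathbb Z^n)$. Choose a cell $E\subset(0,1)^n$ with $K\subset\intr E$. The cells $\Phi^{-1}(E+m)$, $m\in\mathbb Z^n$, form a periodic family $\mathcal P_1$. For some $\rho>0$ they are more than $3\rho$ apart, and every unit segment contains a point whose $\rho$-ball lies in one of them.

By connectedness, every sufficiently long segment also contains a point at distance at least $\rho$ from all these cells. Shrink $\mathcal P_1$ by a small factor and discard the shrunken cells that meet a cell of $\mathcal P_1$. Call the result $\mathcal P_2$. The shrunken cells close to such a point are not discarded. There are therefore $R,\rho'>0$ such that, for $j=1,2$, every segment of length $R$ contains a point whose $\rho'$-ball lies in a cell of $\mathcal P_j$.

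Now scale both families by $\sigma>0$. Uniformly on $A\times Q$, the orbit of $z$ over the time $\sigma R/\|Y_b(z)\|$ follows a segment of length $\sigma R$ with error $o(\sigma)$. For small $\sigma$ it therefore meets cells of both families, within distance $O(\sigma)$ of $z$. Keep the finitely many cells met in this way.
\end{proof}

\begin{lemma}[Steering all orbits into $P$]\label{lem:steer}
Let $P\subset B\times M$ be open, with every $P_b$ nonempty. If some inward family $X$ has all its zeros in $P$, then there is an inward family $Y$ such that every orbit of every $Y_b$ meets $P_b$.
\end{lemma}
\begin{proof}
If $n=1$, every orbit converges to a zero and $Y=X$ works. Let $n\ge2$, and let $Z_b$ be the zero set of $X_b$. By compactness, there are compact sets $A_1,\dots,A_J$ covering $B$, compact neighborhoods $A_i'$ of $A_i$ in $B$, nonempty compact sets $N_i$, and open sets $O_i$ such that
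\[
Z_b\subset\intr N_i,\quad N_i\subset O_i\subset P_b\cap\intr M\qquad(b\in A_i').
\]
Starting from $Y^0=X$, we construct inward families $Y^i$ with the same zeros, such that every orbit of $Y^i_b$ meets $P_b$ for $b\in A_1\cup\dots\cup A_i$.

\emph{Step 1: choice of cells.} Suppose $Y^{i-1}$ is given, and let $M_1$ refer to its flow. Put $A^-=A_i'\cap\bigcup_{j<i}A_j$. By the induction hypothesis and compactness, there is $d>0$ such that, for $b\in A^-$, every orbit of $Y_b^{i-1}$ contains a point $p\in M_1$ whose closed $d$-ball lies in $P_b$. Decrease $d$ so that the closed $d$-neighborhood of $N_i$ lies in $O_i$. Apply Lemma~\ref{lem:cells} with $A=A_i'$ and $Q=M_1\setminus\intr N_i$.

\emph{Step 2: moving the first family.} Let $N^+\subset O_i$ be the union of $N_i$ and all cells that meet $N_i$. Define
\[
\Omega=\intr M\setminus\Big(N^+\cup\bigcup\mathcal F_2\Big).
\]
Since $\intr M$ is connected, every component of $\intr M\setminus N^+$ has a boundary point in $N^+$. The remaining cells of $\mathcal F_2$ are at positive distance from $N^+$, and removing them disconnects no component. Thus every component of $\Omega$ meets $O_i$.

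By (T2), there is an isotopy $\psi_\lambda$, $0\le\lambda\le1$, compactly supported in $\Omega$, such that $\psi_0$ is the identity and $\psi_1$ carries the remaining cells of $\mathcal F_1$ into $O_i$. Choose a continuous $\lambda:B\to[0,1]$ equal to $1$ on $A_i$ and to $0$ outside $A_i'$. Put
\[
Y^i_b=(\psi_{\lambda(b)})_*Y_b^{i-1}.
\]
This is an inward family with the same zeros. Its orbits are the images of the previous orbits.

\emph{Step 3: verification.} If $b\in A_i$, each previous orbit meets $N_i$ or a cell of $\mathcal F_1$. Its image under $\psi_1$ therefore meets $O_i\subset P_b$.

If $b\in A^-$, consider the point $p$ of Step 1. Either $p\in N_i$, or $p\in Q$ and the orbit meets a cell of $\mathcal F_2$ contained in $P_b$. In both cases the orbit contains a point of $P_b$ fixed by every $\psi_\lambda$, so its image still meets $P_b$.

For $b\notin A_i'$ nothing has changed. This completes the induction, and we take $Y=Y^J$.
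\end{proof}

\begin{theorem}[Extension criterion]\label{thm:ext}
Let Assumptions~\ref{as:reg} and~\ref{as:act} hold.
\begin{itemize}
\item[(i)] If the problem is solvable, then (E) holds.
\item[(ii)] If (E) holds and the constraints are compatible, then the problem is solvable.
\item[(iii)] If $\chi(M)\ne0$, then (E) implies compatibility. In this case the problem is solvable if and only if (E) holds.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By Theorem~\ref{thm:corr}, some smooth feedback $\tilde k$ satisfies \eqref{eq:corr}. The family $G(b,z,\tilde k(b,z))$ is inward. At each of its zeros, \eqref{eq:corr} gives $L_0\ge\ell>0$.

(ii) Take $Y$ from Lemma~\ref{lem:steer}, and put $L_0^+=\max\{L_0,0\}$. By compactness there are $T,c>0$ with $\int_0^TL_0^+(b,\varphi_b^\tau z)\,d\tau\ge c$ on $B\times M$. Apply Lemma~\ref{lem:avg} to $q=(2T/c)L_0^+-1$. It gives a smooth $W_0$ with $\nabla_zW_0^\top Y>1$ on $\mathcal D$.

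By Assumption~\ref{as:act}, there is $\sigma>0$ with $\sigma Y\in V$ on $B\times M$. Let $W=NW_0$, where $N\sigma>\max|\ell|$. On $\mathcal D$, any input with $G=\sigma Y$ satisfies \eqref{eq:corr}. At a point of $P$,
\[
L(b,z,aY)+a\nabla_zW^\top Y\to L_0>0\quad\text{as }a\downarrow0,
\]
so an input attaining $L(b,z,aY)$ satisfies \eqref{eq:corr} for small $a>0$. Thus $W$ is a corrector.

(iii) By (T1), every inward field has a zero. Hence (E) implies that every $P_b$ is nonempty.
\end{proof}

We can now answer the question posed in the introduction.

\begin{theorem}[Euler characteristic dichotomy]\label{thm:euler}
Fix $M$, and consider all plants and slow constraints satisfying Assumptions~\ref{as:reg} and~\ref{as:act} with this fast safe set.
\begin{itemize}
\item[(i)] Compatibility implies solvability for all of them if and only if $\chi(M)=0$.
\item[(ii)] Solvability implies compatibility for all of them if and only if $\chi(M)\neq0$.
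\end{itemize}
The counterexamples can be chosen with scalar $x$ and with $\varepsilon\dot z=-z+u$.
\end{theorem}
\begin{proof}
If $\chi(M)=0$, then (E) always holds by (T1). Both ``if'' statements therefore follow from Theorem~\ref{thm:ext}. For the counterexamples, let $h_x=x$ and $\mathcal X=[-1,1]$, and let $\mathcal U$ be a ball containing the $2$-neighborhood of $M$.

Suppose $\chi(M)\ne0$. Take an affine function $p$ with $p(M)=[-1,1]$, let $\Theta=[-1,1]$, and set
\[
\dot x=p(z)^2+\theta p(z)-\tfrac12 .
\]
The right-hand side equals $L_0$. It is at least $\frac12$ at $p=1$ or at $p=-1$, so the constraints are compatible.

Assume that an inward family $X_\theta$ has all its zeros in $P$. It has no zeros on $\partial M$ or on $\{p=0\}$, so its degree on $\Omega=\intr M\cap\{p>0\}$ is independent of $\theta$. For $\theta=-1$ we have $L_0<0$ on $\Omega$, and the degree is $0$. For $\theta=1$ we have $L_0<0$ on $M\cap\{p\le0\}$, so all zeros lie in $\Omega$ and the degree is $(-1)^n\chi(M)$. This contradiction shows that (E) fails, and the problem is not solvable.

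Suppose $\chi(M)=0$. Take a smooth inward field $X$ of unit length on $M$, extend it smoothly to $\R^n$, and set
\[
\dot x=X(z)^\top(u-z)-\tfrac12 .
\]
Then $L_0\equiv-\frac12$, so compatibility fails. However, $u=z+X(z)$ gives $G=X$ and $\ell=\frac12$. Hence $W=0$ is a corrector.
\end{proof}

The obstruction disappears if the filter has a little memory, much as time-varying feedback circumvents obstructions to stabilization~\cite{coron}.

\begin{corollary}[One angular state]\label{cor:angle}
Under Assumptions~\ref{as:reg} and~\ref{as:act}, suppose the constraints are compatible. Then, whatever $\chi(M)$ is, there is a smooth dynamic filter
\[
u=k(x,z,\hat\theta,\vartheta),\quad\varepsilon\dot\vartheta=\omega(x,z,\hat\theta,\vartheta),\quad\vartheta\in S^1,
\]
that achieves \eqref{eq:safe} from every initial angle, for sufficiently small $\eta$ and $\varepsilon$.
\end{corollary}
\begin{proof}
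Regard $\vartheta$ as a fast state and $\omega\in[-1,1]$ as an input. Translate $z$ so that $z_1>0$ on $M$. The map $(z,\vartheta)\mapsto(z_1\cos\vartheta,z_1\sin\vartheta,z_2,\dots,z_n)$ embeds $M\times S^1$ as a smooth compact connected domain in $\R^{n+1}$, and only the data near this domain matter. The extended system satisfies both assumptions and is compatible. Since $\chi(M\times S^1)=0$, Theorems~\ref{thm:euler} and~\ref{thm:corr} apply.
\end{proof}

\begin{remark}[Failure without disturbances]\label{rem:exact}
Suppose that the extension in (E) is impossible already over $\{L_0\le-\lambda\}$, with $\lambda>0$. Then no fixed locally Lipschitz filter achieves an $O(\varepsilon)$ violation, even without disturbances or estimation errors.

To see this, let $X$ be the closed-loop fast field. If it points strictly outward somewhere on $B\times\partial M$, the fast constraint is violated by an amount independent of $\varepsilon$. Otherwise $X$ has a zero $(b,z_0)$ with $L_0\le-\lambda$, since if not, $X+a\nabla h_z$ with small $a>0$ would provide the extension. Starting there, Gronwall's inequality gives $\|z-z_0\|\le C\varepsilon e^{Ct/\varepsilon}$. Thus $\dot h_x\le-\lambda/2$ for a time of order $\varepsilon\log(1/\varepsilon)$.
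\end{remark}

\section{Safety by Periodic Fast Motion}\label{sec:cycle}
When $\chi(M)=0$, a filter need not have any fast equilibrium. We now identify what replaces compatibility. A \emph{safe cycle} at $b$ is a $T$-periodic $C^1$ curve $\zeta$ in $\intr M$ such that
\[
\zeta'\in\intr V(b,\zeta),\qquad\int_0^TL(b,\zeta,\zeta')\,d\tau>0 .
\]
Constant curves are allowed, so compatibility provides a safe cycle at every $b$. Being a safe cycle is an open condition on $b$ and, in the $C^1$ topology, on $\zeta$.

\begin{theorem}[Cycle criterion]\label{thm:cycle}
Let Assumptions~\ref{as:reg} and~\ref{as:act} hold. If the problem is solvable, then every $b\in B$ has a safe cycle. The converse holds if $\chi(M)=0$ and $M$ is simply connected.
\end{theorem}
\begin{proof}
\emph{Necessity.} Fix $b$, a corrector $W$, and a smooth feedback $\tilde k$ satisfying \eqref{eq:corr}. Put $X=(1-a)G(b,\cdot,\tilde k)$. For small $a>0$, convexity of $V$ and concavity of $L$ give
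\[
X\in\intr V,\qquad L(b,z,X)+\nabla_zW^\top X>0\quad\text{on }M.
\]
Take a recurrent orbit $\zeta_0$ in a minimal set of $X$, and a time $T>1$ at which it nearly returns to $\zeta_0(0)$. Interpolate smoothly between $\zeta_0(\tau)$ and $\zeta_0(\tau-T)$ on $[T-1,T]$. This gives a periodic curve $\zeta$ in $\intr M$ with $\zeta'-X(\zeta)$ as small as desired. Hence $\zeta'\in\intr V$ and $L(b,\zeta,\zeta')+\nabla_zW^\top\zeta'>0$. The second term integrates to zero over a period.

\emph{Sufficiency.} A simply connected compact domain in dimension at most three has $\chi\ge1$, so $n\ge4$. Choose compact sets $A_1,\dots,A_J$ covering $B$, compact neighborhoods $A_i'$ of them, and cycles $\zeta_i$ that are safe for all $b\in A_i'$. Let $X$ be a smooth inward field without zeros. We trap every orbit near a circle and then move the circles onto the safe cycles.

\emph{Step 1: disjoint boxes.} Let $D$ be the closed unit ball in $\R^{n-2}$. A \emph{box} is an embedded copy of $[-2,2]\times S^1\times D$ in $\intr M$, with coordinates $(\xi,\vartheta,\mu)$ in which $X=c\,\partial_\xi$ for a constant $c>0$. Its \emph{core} is $\{0\}\times S^1\times\frac12D$. We claim that there are $J$ finite families of boxes, all mutually disjoint, such that every orbit of $X$ meets a core in each family.

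Apply Lemma~\ref{lem:cells} with $Q=M_1$ and with $d$ so small that each cell of $\mathcal F_1$ lies in a flow box of $X$. Choose disjoint neighborhoods of the cells inside these flow boxes. In flow box coordinates, cover each cell by finitely many sets $I_j\times\intr E_j'$. Here $I_j$ is an open time interval of length less than $1$, and $E_j'$ is the image of $S^1\times\frac12D$ in an embedded copy $E_j\subset\R^{n-1}$ of $S^1\times D$. Take them so small that $\overline{I_j}\times E_j$ lies in the chosen neighborhood.

Choose distinct levels $\xi_{ij}\in I_j$, $i=1,\dots,J$, and thicken the slices $\{\xi_{ij}\}\times E_j$ to disjoint boxes. Assign the box at level $\xi_{ij}$ to family $i$. Every orbit meets a cell after time $1$, and so crosses a core of each family at a positive time.

\emph{Step 2: Wilson plugs.} Choose smooth functions $\alpha(\xi),\beta(\mu)$ with values in $[0,1]$, compactly supported in $(-2,2)$ and $\intr D$, respectively. Require that $\alpha$ be even and equal to $1$ exactly at $\pm1$, and that $\beta$ equal $1$ exactly on $\frac12D$. Let $\lambda_i:B\to[0,1]$ be continuous, equal to $1$ on $A_i$ and to $0$ outside $A_i'$. In each box of family $i$, replace $X$ by
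\[
c\big[(1-\lambda_i(b)\alpha\beta)\,\partial_\xi+\xi\alpha\beta\,\partial_\vartheta\big].
\]
Call the resulting inward family $\tilde X_b$. Let $\Gamma_i$ be the union of the sets $\{\pm1\}\times S^1\times\frac12D$ over the boxes of family $i$. When $\lambda_i(b)=1$, this set is filled with periodic orbits.

Inside a box, $\mu$ is constant and $\xi$ is nondecreasing. An orbit that stays in the box forever converges to one of these periodic orbits. An orbit entering at $\xi=-2$ stays forever if $\lambda_i(b)\beta(\mu)=1$. Otherwise it exits with its original value of $(\vartheta,\mu)$, because $d\vartheta/d\xi$ is odd in $\xi$.

An orbit that is never trapped would therefore follow an entire orbit of $X$ outside the boxes, once it has left the box in which it starts, if any. By Step 1, it would enter a box with $\lambda_i(b)=\beta(\mu)=1$, a contradiction. Thus every orbit of $\tilde X_b$ converges to a periodic orbit in some $\Gamma_i$ with $\lambda_i(b)=1$.

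\emph{Step 3: moving the periodic orbits.} Each component of $\Gamma_i$ has a central circle $\mu=0$, oriented by the flow. By (T3), assign to each such circle an embedded approximation of $\zeta_i$ that is safe on $A_i'$, with all these approximations disjoint. Since $\intr M$ is simply connected, (T3) gives a compactly supported diffeomorphism of $\intr M$ that carries each circle onto its cycle and matches the parametrizations up to a constant time factor.

Precompose it with a diffeomorphism, supported in the boxes, that acts on each $\Gamma_i$ by $\mu\mapsto a\mu$. Call the composition $\Psi$. For small $a>0$, the image of each periodic orbit in $\Gamma_i$, rescaled by the time factor of its component, is $C^1$-close to the assigned cycle. It is therefore safe on $A_i'$.

Choose a continuous $\sigma(b,z)>0$, smooth in $z$, that equals these time factors on the disjoint compact sets $\{\lambda_i=1\}\times\Psi(\Gamma_i)$ and satisfies
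\[
Y_b:=\sigma\,\Psi_*\tilde X_b\in\intr V\quad\text{on }B\times M.
\]
This is possible because the prescribed values are admissible near those sets, a small constant is admissible everywhere, and $\intr V$ is convex. Every orbit of $Y_b$ now converges to a safe cycle. The continuous function $q=L(b,z,Y_b(z))$ thus has a positive long-time average along every orbit. Lemma~\ref{lem:avg} gives $W$ with $q+\nabla_zW^\top Y>0$, and this $W$ is a corrector.
\end{proof}

\begin{remark}
If $M$ is a ball with $N$ disjoint smooth convex keep-out regions removed from its interior, then $\chi(M)=1-(-1)^nN$. For $n\ge2$, compatibility is therefore sufficient for every plant exactly when $n$ is even and $N=1$. For $n\ge3$ these sets are simply connected, so Theorems~\ref{thm:ext} and~\ref{thm:cycle} give an exact criterion for all of them.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Example 1: Fourth-order system with keep-out disks}
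The first example of~\cite{source} is
\begin{align*}
\dot x_1&=\theta_1x_2+u_1,&\dot x_2&=x_1^2z_2+u_2,\\
\varepsilon\dot z_1&=-z_1+u_1,&\varepsilon\dot z_2&=-z_2+\theta_2x_2^2+u_2,
\end{align*}
with $\mathcal U=[-6,6]^2$ and $\Theta=[0.75,1.25]^2$.

\noindent\emph{Safety constraints:} We have $h_x=\|x-c_x\|^2-0.75^2$ and require $\|z-c_z\|\ge1$, where $c_x=(1.5,-0.5)$ and $c_z=(2.5,0.5)$.

\noindent\emph{Failure of joint feasibility:} At $x=(0.75,-0.5)$ and $z=(3.5,0.5)$ both barriers vanish. The slow inequality of~\cite{source} requires $u_1<\hat\theta_1/2\le0.625$, while the fast one requires $u_1>3.5$. Hence \cite[Assumption~6]{source} fails for all gains and margins.

\noindent\emph{Verification of assumptions:} Add an outer bound, so that $M=\{1\le\|z-c_z\|\le3\}$, and take $\mathcal X=[-4,4]\times[-1.5,1.5]$. The input $(z_1,z_2-\theta_2x_2^2)$ that holds $z$ lies in $\intr\mathcal U$, so both assumptions hold. Moreover, $L_0=w^\top(z-c_z+p)$, where
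\begin{align*}
w&=2\,\mathrm{diag}(1,1+x_1^2)(x-c_x),\\
p&=c_z+\big(\theta_1x_2,\,-\theta_2x_2^2/(1+x_1^2)\big).
\end{align*}
On $B$ we have $w\ne0$, $|p_1|\le2.8125$, and $|p_2|\le0.75$, so $\|p\|<2.92$. Thus $L_0>0$ at $z=c_z+3w/\|w\|$. The constraints are compatible and $\chi(M)=0$, so the problem is solvable.

\noindent\emph{An explicit corrector:} Let $(\varrho,\vartheta)$ be polar coordinates about $c_z$, and let $\vartheta^*(x)$ be the angle of $w$. Near $B\times M$, put
\[
W_0=\varrho+\arg\big(1-ae^{\mathrm i(\vartheta-\vartheta^*(x))}\big),\qquad a=\cos0.2 .
\]
Then $\partial_\varrho W_0=1$, and $\partial_\vartheta W_0$ has the sign of $a-\cos(\vartheta-\vartheta^*)$. So $W_0$ increases along some velocity, inward if $z\in\partial M$, except at the two points $\varrho=3$, $\vartheta=\vartheta^*\pm0.2$. These points lie in $P$, since $3\cos0.2>2.92$. By compactness of $\mathcal D$, and arguing on $P$ as in Theorem~\ref{thm:ext}(ii), $NW_0$ is a corrector for large $N$. It does not depend on $\theta$.

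\subsection{Example 2: Vehicle with a minimum speed}
Let $n\ge2$ and consider a vehicle with a fast velocity loop,
\[
\dot x=z,\qquad\varepsilon\dot z=-\theta z+u,\qquad x,z,u\in\R^n .
\]
Here $\Theta\subset(0,\infty)$ is compact.

\noindent\emph{Safety constraints:} The speed must lie in $[v_-,v_+]$, where $0<v_-<v_+$, so we take $h_z=(\|z\|^2-v_-^2)(v_+^2-\|z\|^2)$. The position must avoid a compact obstacle with smooth connected boundary $\Sigma$ and outward unit normal $\nu(x)$.

\noindent\emph{Verification of assumptions:} Both assumptions hold if $\mathcal U$ is a centered ball of radius greater than $v_+\max\Theta$. The conflict set is $\mathcal D=\{\nu(x)^\top z\le0\}$, and the constraints are always compatible.

\begin{corollary}\label{cor:veh}
This problem is solvable if and only if $n$ is even or $\chi(\Sigma)=0$. In particular, in three dimensions it is solvable exactly when $\Sigma$ is a torus.
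\end{corollary}
\begin{proof}
For even $n$ we have $\chi(M)=\chi(S^{n-1})=0$, and Theorem~\ref{thm:euler} applies. Let $n$ be odd.

Suppose (E) holds. Fix $\theta$, restrict the extension to the head-on velocities $z=-v\nu(x)$, $v\in[v_-,v_+]$, and normalize it. It equals $-\nu$ at $v=v_-$ and $\nu$ at $v=v_+$. Hence $\nu$ and $-\nu$ are homotopic maps $\Sigma\to S^{n-1}$. As $n$ is odd, their degrees are opposite, and so they vanish. By Hopf's theorem, the Gauss map $\nu$ has degree $\chi(\Sigma)/2$.

Conversely, if $\chi(\Sigma)=0$, take a unit tangent field $\xi(x)$ on $\Sigma$. With $e=z/\|z\|$, define on $\mathcal D$
\[
T=\xi-\frac{\xi^\top e}{1-\nu^\top e}\,(e-\nu).
\]
Direct computation gives $\|T\|=1$ and $T^\top z=0$. Since $\nabla h_z$ is radial, $\nabla h_z+h_zT$ is the extension required in (E). Theorem~\ref{thm:ext} completes the proof.
\end{proof}

For a spherical obstacle in three dimensions, the obstruction lies on the head-on velocities, where $L_0$ is strictly negative. Remark~\ref{rem:exact} therefore applies as well. The obstruction concerns the prescribed safe set and does not exclude safety on a smaller one. It can be removed by one angular filter state (Corollary~\ref{cor:angle}), or by enlarging the obstacle with an arbitrarily thin handle.

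\section{Conclusion}\label{sec:con}
For fully actuated fast dynamics and robust memoryless filters, the Euler characteristic of the fast safe set determines whether steady-state compatibility is a necessary or a sufficient condition for joint safety. Exact criteria were obtained when this characteristic is nonzero and when the set is simply connected.

In the remaining case, where $\chi(M)=0$ and $M$ is not simply connected, we proved that compatibility is sufficient and that safe cycles are necessary. Between these conditions we have only the corrector criterion of Theorem~\ref{thm:corr}. Other open directions are underactuated fast dynamics, input rate limits, and explicit bounds on the tolerated estimation error, which our compactness arguments do not provide.

\end{document}
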